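# Stability Under Numerics and Robustness of a Generic Perceptron Learning Process: A Least Squares Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Bielecki and Ombach states that the gradient flow modeling the training of a perceptron extends to a closed manifold on which it is, generically, stable under numerics and robust. That is, for an open and dense set of $C^1$ gradient fields, a fixed $T>0$ and all large $m$, the time-$T$ map is topologically conjugate to $m$ Runge–Kutta steps of size $T/m$, and both maps are shadowing and inverse shadowing with respect to continuous methods. We give a short proof which quotes no theorem on structural stability, discretization or shadowing. All three properties come from one contraction, which corrects a pseudo-orbit to an orbit by an approximate least squares rule. Apart from textbook facts, the only input is the density of Morse–Smale fields among gradient fields.

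**Keywords** Topological conjugacy · Shadowing · Inverse shadowing · Least squares · Perceptron learning process · Runge–Kutta methods

**Mathematics Subject Classification** 37C15 · 37C20 · 37C50 · 65L06 · 68T05

## 1 Introduction

Training a multilayer neural network, or perceptron, by gradient descent amounts to solving a gradient differential equation by the Euler method. Two questions arise. Does the numerical process have the same dynamics as the equation? Do its exact and perturbed trajectories trace one another? Bielecki and Ombach (2011, Theorem 3.1) answered both affirmatively for generic potentials and Runge–Kutta methods of every order, when sufficiently small steps are grouped into blocks of a fixed duration. This paper gives a simpler proof of their theorem. The dynamical argument is in Sect. 2, and the theorem is stated and deduced in Sect. 3.

The original proof, which continues Bielecki (2001) and Bielecki and Ombach (2004), transfers the equation to a sphere and then invokes several substantial results. Conjugacy comes from Li (1997) for methods of order at least two and from Li (1999) for the Euler method. Robustness comes from a lemma on Morse–Smale diffeomorphisms in Bielecki and Ombach (2004). Openness of the set of good fields comes from Morse–Smale theory. One could instead use the $C^1$ convergence of numerical methods (compare Garay 1996) and quote three general theorems: structural stability (Palis and Smale 1970; Robbin 1971; Robinson 1976), shadowing (Robinson 1977) and inverse shadowing (Pilyugin 2002). That leaves the work inside those theorems, whose proofs require compatible families of stable and unstable foliations or subspaces. The recent approach of Tikhomirov (2026a, 2026b), which also reaches Banach spaces and noninvertible maps, starts from a discontinuous splitting of this kind and constructs semiconjugacies in both directions.

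The proof below constructs no splitting. Let $L$ be the linearization of the orbit equation $x_{k+1}=f(x_k)$. Transversality says that $L^*$ is injective on bounded sequences. A summation by parts then shows that $LL^*$ is invertible, so $L$ has the explicit right inverse $L^*(LL^*)^{-1}$. One contraction based on this formula gives conjugacy, shadowing and inverse shadowing together. Methods of all orders are treated alike, and the potential need only be $C^2$.

Several ingredients have predecessors. Our linear condition is the dual form of the transversality condition of Mañé (1977), and the limiting argument that makes it uniform is of the kind used by Sacker and Sell (1974). The least squares right inverse is a standard tool of computational shadowing on finite orbit segments (Wang 2014; de Leeuw et al. 2018). Deriving injectivity from a Lipschitz estimate in the uniform distance between orbits is Robbin's idea. The closest argument known to us is that of Tikhomirov (2026b), which also confines the displacement to the range of an approximate solution operator with Lipschitz dependence. The connection between continuous selection of shadowing orbits and inverse shadowing appears in Kloeden et al. (1999). Our contribution is to let $LL^*$ replace the geometric constructions.

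## 2 Mathematical Foundations

Let $\mathcal M\subset\mathbb R^d$ be a compact, connected, smooth submanifold of positive dimension without boundary, with the induced Riemannian metric. We use the Euclidean distance, which is equivalent to the Riemannian one. Fix $\tau>0$ such that the nearest point projection $\pi$ onto $\mathcal M$ is smooth near the closed $\tau$-neighborhood $U$ of $\mathcal M$.

A map $g$ on $\mathcal M$ is extended to $U$ as $g\circ\pi$, and $C^1$ norms are taken over $U$. For $g:\mathcal M\to\mathcal M$ and $x\in\mathcal M$, the derivative $Dg(x)$ is thus a $d\times d$ matrix vanishing on normal vectors.

We use two standard facts. The set $\mathrm{Diff}(\mathcal M)$ of $C^1$ diffeomorphisms is open among $C^1$ self-maps. A continuous map $\beta:\mathcal M\to\mathcal M$ within $\tau$ of the identity is onto, because the homotopy $\pi((1-s)x+s\beta(x))$ shows that its degree modulo 2 is one.

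### 2.1 Topological Conjugacy and Shadowing

Let $f\in\mathrm{Diff}(\mathcal M)$. Denote by $P_\delta$ the set of its *$\delta$-pseudo-orbits*, that is, sequences $\mathbf x=(x_k)_{k\in\mathbb Z}$ in $\mathcal M$ with $|x_{k+1}-f(x_k)|\le\delta$ for all $k$. Thus $P_0$ is the set of orbits. We give $\mathcal M^{\mathbb Z}$ the product topology, in which $P_\delta$ is compact.

**Definition 2.1** Diffeomorphisms $f$ and $g$ are *topologically conjugate* if $g\circ\alpha=\alpha\circ f$ for some homeomorphism $\alpha$ of $\mathcal M$.

**Definition 2.2** The diffeomorphism $f$ is *robust* if for every $\varepsilon>0$ there is $\delta>0$ with the following properties. Here $\chi_k:\mathcal M\to\mathcal M$, $k\in\mathbb Z$, denote continuous maps, and closeness of sequences is required at every index.

1. *Shadowing.* Every $\delta$-pseudo-orbit is within $\varepsilon$ of an orbit.
2. *Inverse shadowing for the class $\Theta_c$.* If $\chi_0=\mathrm{id}$ and $|\chi_{k+1}-f\circ\chi_k|\le\delta$ for all $k$, then every orbit is within $\varepsilon$ of $(\chi_k(y))_k$ for some $y\in\mathcal M$.
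3. *Inverse shadowing for the class $\Theta_s$.* If $|\chi_k-f|\le\delta$ for all $k$, then every orbit is within $\varepsilon$ of a sequence satisfying $y_{k+1}=\chi_k(y_k)$ for all $k$.

*Remark 1* This is robustness with respect to $\Theta=\Theta_c\cup\Theta_s$, with the usual definition of $\Theta_s$ (Pilyugin 2002). In Bielecki and Ombach (2011) the conditions on $\chi_k$ from item 2 are printed for $\Theta_s$ as well. Taken literally, they force $y_1=y_0$, so there are no such $\delta$-methods once $\delta<\sup|f-\mathrm{id}|$. Our results therefore cover that reading too.

Let $\mathcal G(\mathcal M)$ be the Banach space of fields $-\operatorname{grad}E$, $E\in C^2(\mathcal M)$, with the $C^1$ norm. Such a field is *Morse–Smale* if its zeros are hyperbolic and their stable and unstable manifolds meet transversally. We quote one classical result, which the original proof also uses (Smale 1961; Palis and de Melo 1982, p. 153).

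**Theorem 2.3** *Morse–Smale fields are dense in $\mathcal G(\mathcal M)$.*

### 2.2 The Linearized Orbit Equation

Let $\ell^\infty$ be the space of bounded two-sided sequences in $\mathbb R^d$ with the supremum norm $\|\cdot\|$. For $\mathbf x\in\mathcal M^{\mathbb Z}$ define operators on $\ell^\infty$ by

$$
(L_{\mathbf x}v)_k=v_{k+1}-Df(x_k)v_k,\qquad (L^*_{\mathbf x}\xi)_k=\xi_{k-1}-Df(x_k)^{\top}\xi_k. \tag{1}
$$

Their norms are bounded independently of $\mathbf x$.

**Definition 2.4** The diffeomorphism $f$ is *transversal* if $L^*_{\mathbf x}$ is injective for every orbit $\mathbf x$ of $f$.

The following device will be used twice. Given $\mathbf x^j\in\mathcal M^{\mathbb Z}$ and $\xi^j\in\ell^\infty$ with $\|\xi^j\|=1$, shift the indices in each pair so that $|\xi^j_0|\ge1/2$, and pass to a coordinatewise convergent subsequence. We call the result $(\mathbf x,\xi)$ a *centered limit*. The sequence $\xi$ is bounded and nonzero.

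**Lemma 2.5** *Transversal diffeomorphisms form an open subset of $\mathrm{Diff}(\mathcal M)$. For every $T>0$ it contains the time-$T$ maps of all Morse–Smale gradient fields.*

*Proof* Suppose that $f_j\to f$ in $C^1$ and that no $f_j$ is transversal. Choose an orbit $\mathbf x^j$ of $f_j$ and a unit vector $\xi^j$ in the corresponding kernel. In a centered limit, $\mathbf x$ is an orbit of $f$ and $L^*_{\mathbf x}\xi=0$. So $f$ is not transversal, which proves openness.

Now let $f$ be the time-$T$ map of a Morse–Smale gradient field, and let $L^*_{\mathbf x}\xi=0$ along an orbit. The vector $\xi_{-1}=Df(x_0)^\top\xi_0$ lies in $T_{x_0}\mathcal M$. For $v\in T_{x_0}\mathcal M$, formula (1) gives

$$
\langle\xi_{-1},v\rangle=\langle\xi_{k-1},Df^k(x_0)v\rangle\qquad(k\in\mathbb Z).
$$

The gradient trajectory of $x_0$ converges to a zero of the field in each time direction, so $x_0$ lies on a stable and on an unstable manifold. If $v$ is tangent to the former, the right-hand side tends to zero as $k\to+\infty$. If $v$ is tangent to the latter, it tends to zero as $k\to-\infty$. Such vectors span $T_{x_0}\mathcal M$, so $\xi_{-1}=0$. The same argument applies at every index. □

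**Lemma 2.6** *If $f$ is transversal, there are $\delta_0,K>0$ such that, for every $\mathbf x\in P_{\delta_0}$, the operator $L_{\mathbf x}L^*_{\mathbf x}$ has an inverse of norm at most $K$.*

*Proof* It suffices to find $\delta_0$ and $K$ such that

$$
\|\xi\|\le K\,\|(L_{\mathbf x}L^*_{\mathbf x}+t)\xi\|\qquad(\mathbf x\in P_{\delta_0},\ t\ge0,\ \xi\in\ell^\infty). \tag{2}
$$

Indeed, $L_{\mathbf x}L^*_{\mathbf x}+t$ is invertible for large $t$. By (2) and the Neumann series, invertibility passes from $t\ge0$ to every $t'$ with $|t'-t|<1/K$, and so it reaches $t=0$.

If no such constants exist, there are $\mathbf x^j\in P_{1/j}$, $t_j\ge0$ and unit vectors $\xi^j$ with $\|(L_{\mathbf x^j}L^*_{\mathbf x^j}+t_j)\xi^j\|\to0$. The $t_j$ are then bounded, so we may assume $t_j\to t$. A centered limit gives an orbit $\mathbf x$ and a bounded $\xi\ne0$ such that $v=L^*_{\mathbf x}\xi$ satisfies $L_{\mathbf x}v=-t\xi$. Put $q_k=\langle v_k,\xi_{k-1}\rangle$. By (1),

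$$
q_{k+1}=\langle v_k,Df(x_k)^\top\xi_k\rangle-t|\xi_k|^2=q_k-|v_k|^2-t|\xi_k|^2 .
$$

As $q$ is bounded, $\sum_k|v_k|^2<\infty$. Hence $v_k\to0$, and so $q_k\to0$, as $k\to\pm\infty$. Being monotone, $q$ vanishes identically. Thus $L^*_{\mathbf x}\xi=v=0$, contrary to transversality. □

### 2.3 Correction of Pseudo-Orbits

Least squares suggests correcting a pseudo-orbit $\mathbf x$ by a vector in the range of $L^*_{\mathbf x}$. Since $Df$ is only continuous, we replace $L^*_{\mathbf x}$ by a nearby operator which is Lipschitz in $\mathbf x$.

**Lemma 2.7** *Let $f$ be transversal. For every sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. If $g:\mathcal M\to\mathcal M$ and $\|g-f\|_{C^1}\le\delta$, there is a continuous map $S:P_\delta\to\mathcal M^{\mathbb Z}$, commuting with the shift, such that*

*(a) $S(\mathbf x)$ is an orbit of $g$ and $\|S(\mathbf x)-\mathbf x\|\le\varepsilon$;*

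*(b) $S$ is injective on $P_0$.*

*Proof* Approximate $Df$ uniformly on $\mathcal M$ by a matrix function $A$ with polynomial entries, and set

$$
(N_{\mathbf x}\xi)_k=\xi_{k-1}-A(x_k)^\top\xi_k .
$$

Choose $A$ so that $\|L_{\mathbf x}N_{\mathbf x}-L_{\mathbf x}L^*_{\mathbf x}\|\le1/(2K)$ for all $\mathbf x$. By Lemma 2.6 there is $C\ge1$ such that, for $\mathbf x,\mathbf x'\in P_{\delta_0}$,

$$
\|L_{\mathbf x}\|,\ \|N_{\mathbf x}\|,\ \|(L_{\mathbf x}N_{\mathbf x})^{-1}\|\le C,\qquad \|N_{\mathbf x}-N_{\mathbf x'}\|\le C\|\mathbf x-\mathbf x'\|. \tag{3}
$$

Put $\eta=1/(4C^2)$. Let $\varepsilon\le\min(\delta_0,\tau/2)$ be so small that $(1+C^3)\varepsilon<1/2$ and that $\|Df(y)-Df(x)\|\le\eta$ whenever $x\in\mathcal M$ and $|y-x|\le2\varepsilon$. Set $\delta=\eta\varepsilon$.

For a sequence $\mathbf y$ in $U$ let $R_g(\mathbf y)_k=y_{k+1}-g(y_k)$. Since $g$ takes values in $\mathcal M$, the zeros of $R_g$ are exactly the orbits of $g$ in $\mathcal M$. If $\mathbf y$ and $\mathbf y'$ are within $2\varepsilon$ of $\mathbf x\in P_\delta$, the mean value inequality gives

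$$
\|R_g(\mathbf y)-R_g(\mathbf y')-L_{\mathbf x}(\mathbf y-\mathbf y')\|\le2\eta\,\|\mathbf y-\mathbf y'\|. \tag{4}
$$

(a) On the ball $\|\xi\|\le\varepsilon/C$ consider the map

$$
\Gamma(\xi)=\xi-(L_{\mathbf x}N_{\mathbf x})^{-1}R_g(\mathbf x+N_{\mathbf x}\xi).
$$

By (3) and (4) its Lipschitz constant is at most $2\eta C^2=1/2$, and $\|\Gamma(0)\|\le2\delta C=\varepsilon/(2C)$. It is therefore a contraction of the ball into itself. Its fixed point $\xi(\mathbf x)$ is the only solution in the ball of $R_g(\mathbf x+N_{\mathbf x}\xi)=0$. Define

$$
S(\mathbf x)=\mathbf x+N_{\mathbf x}\,\xi(\mathbf x).
$$

Then (a) holds, and $S$ commutes with the shift by uniqueness. In the product topology the ball is compact, and the graph of $\mathbf x\mapsto\xi(\mathbf x)$ is closed, because each coordinate of its defining equation depends continuously on finitely many coordinates. Hence this map is continuous, and so is $S$.

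(b) Suppose that $S(\mathbf x)=S(\mathbf x')$ with $\mathbf x,\mathbf x'\in P_0$. Write $\xi=\xi(\mathbf x)$, $\xi'=\xi(\mathbf x')$ and $u=\mathbf x'-\mathbf x$. Then $\|u\|\le2\varepsilon$ and

$$
u=N_{\mathbf x}(\xi-\xi')+e,\qquad e=(N_{\mathbf x}-N_{\mathbf x'})\xi',\qquad\|e\|\le\varepsilon\|u\|.
$$

Applying $L_{\mathbf x}$, we get $\xi-\xi'=(L_{\mathbf x}N_{\mathbf x})^{-1}(L_{\mathbf x}u-L_{\mathbf x}e)$. Both $\mathbf x$ and $\mathbf x'$ are zeros of $R_f$, so (4), with $f$ in place of $g$, gives $\|L_{\mathbf x}u\|\le2\eta\|u\|$. Consequently

$$
\|u\|\le C^2(2\eta+C\varepsilon)\|u\|+\varepsilon\|u\|=\Bigl(\tfrac12+(1+C^3)\varepsilon\Bigr)\|u\|,
$$

which forces $u=0$. □

**Theorem 2.8** *A transversal diffeomorphism $f$ is robust. Moreover, for every $\varepsilon>0$, each diffeomorphism $g$ sufficiently $C^1$-close to $f$ is conjugate to $f$ by a homeomorphism within $\varepsilon$ of the identity.*

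*Proof* We may assume that $\varepsilon\le\tau$ is small enough for Lemma 2.7. Take $\delta$ and $S$ from that lemma.

*Conjugacy.* Let $\alpha(x)$ be the zeroth term of $S((f^k(x))_k)$. The map $\alpha$ is continuous and within $\varepsilon$ of the identity, hence onto. Since $S$ commutes with the shift, $\alpha\circ f=g\circ\alpha$. An orbit of $g$ is determined by its zeroth term, so $\alpha$ is injective by (b). By compactness it is a homeomorphism.

*Shadowing.* From now on take $g=f$. Shadowing is then statement (a).

*The class $\Theta_c$.* The map $\mu(y)=(\chi_k(y))_k$ is continuous from $\mathcal M$ to $P_\delta$. Thus $y\mapsto S(\mu(y))_0$ is continuous and within $\varepsilon$ of the identity, hence onto. Every orbit of $f$ therefore equals some $S(\mu(y))$, and is within $\varepsilon$ of $\mu(y)$.

*The class $\Theta_s$.* Fix an orbit $\mathbf x$ and an integer $l\ge0$. Let $\mu(y)\in P_\delta$ have the value $y$ at index $-l$, and be continued forward by the maps $\chi_k$ and backward by $f^{-1}$. The preceding argument, applied at index $-l$, gives a sequence within $\varepsilon$ of $\mathbf x$ with $y_{k+1}=\chi_k(y_k)$ for $k\ge-l$. A coordinatewise limit of a subsequence, as $l\to\infty$, satisfies this equation for all $k$. □

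## 3 Learning Process of a Perceptron

Consider a perceptron with weight vector $w\in\mathbb R^n$ and error function $E\in C^2(\mathbb R^n)$, for example the sum of squared errors of a network with $C^2$ activation functions. As in Bielecki and Ombach (2011), the weights of interest lie in a closed ball $B^n(0,r)$ of arbitrarily large radius. Outside it, $E$ is changed to a potential $\tilde E$ for which $B=B^n(0,2r)$ is positively invariant. The learning process is modeled by the flow $\tilde\phi$ of

$$
\dot w=-\operatorname{grad}\tilde E(w),\qquad w\in B. \tag{5}
$$

One may take $\tilde E=\kappa E+(1-\kappa)|w|^2$, where $\kappa$ is smooth, equals 1 on $B^n(0,r)$ and vanishes near $\partial B$. The choice plays no role below. Let $\mathcal G(B)$ be the Banach space of fields $-\operatorname{grad}\tilde E$, $\tilde E\in C^2(B)$, with the $C^1$ norm.

A Runge–Kutta method of order $p\ge1$, explicit or implicit, has coefficients $a_{ij},b_i$ with $\sum_ib_i=1$. For a field $F$ on $\mathcal M$, extended as in Sect. 2, its step of small size $h$ is

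$$
\psi_h(x)=\pi\Bigl(x+h\sum_ib_iK_i\Bigr),\qquad K_i=F\Bigl(x+h\sum_ja_{ij}K_j\Bigr). \tag{6}
$$

Inside a flat part of $\mathcal M$ the projection has no effect, and (6) is the ordinary method. Gradient descent is the case of one stage with $a_{11}=0$. Other ways of defining the step on a manifold are discussed in Remark 2.

**Theorem 3.1** (Bielecki and Ombach 2011) *Fix $n\ge1$ and $r,T>0$. There exist a compact, smooth, $n$-dimensional manifold $\mathcal M^n_S\supset B$ without boundary, homeomorphic to a sphere, and an open and dense set $\mathcal U\subset\mathcal G(\mathcal M^n_S)$ with the following properties.*

1. *Every field in $\mathcal G(B)$ extends to a field in $\mathcal G(\mathcal M^n_S)$. In particular, every learning flow (5) is the restriction to $B$ of a gradient flow $\hat\phi$ on $\mathcal M^n_S$. For an open and dense set of fields in $\mathcal G(B)$, the extension can be chosen in $\mathcal U$.*

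2. *Let $\hat\phi$ be the flow of $F\in\mathcal U$, let $\psi_h$ be any Runge–Kutta method of order $p\ge1$ for $F$, and put $\Psi_m=\psi^m_{T/m}$. For all sufficiently large $m$, the map $\Psi_m$ is a diffeomorphism and*
$$
\Psi_m\circ\alpha_m=\alpha_m\circ\hat\phi_T,
$$
*where the $\alpha_m$ are homeomorphisms converging uniformly to the identity.*

3. *In the same situation, $\hat\phi_T$ is robust, and so is $\Psi_m$ for all sufficiently large $m$.*

*Proof*

**Step 1. The Manifold.** Let $\theta:\mathbb R\to[0,\infty)$ be smooth and convex, vanishing exactly on $(-\infty,9r^2]$. Set

$$
\mathcal M=\mathcal M^n_S=\{(w,s)\in\mathbb R^n\times\mathbb R:\ \theta(|w|^2)+(s-1)^2=1\}.
$$

The defining function is smooth, convex and proper, with minimum zero. So $\mathcal M$ is a smooth hypersurface bounding a compact convex body, and is homeomorphic to a sphere. It contains the flat disc $B^n(0,3r)\times\{0\}$, in which we place $B$.

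**Step 2. Extension of the Flow.** Any $\tilde E\in C^2(B)$ extends to a $C^2$ function on $\mathbb R^n$. Multiply the extension by a smooth function equal to 1 near $B$ and supported in the interior of $B^n(0,3r)$, and continue the product by zero to $\mathcal M$. The metric is Euclidean on the disc, so the resulting gradient field extends (5). Thus the restriction operator $\mathcal G(\mathcal M)\to\mathcal G(B)$ is onto.

**Step 3. Genericity.** Let $\mathcal U$ consist of the fields whose time-$T$ map is transversal. The time-$T$ map depends continuously on the field in the $C^1$ topologies, so $\mathcal U$ is open by Lemma 2.5. It is dense by the same lemma and Theorem 2.3. The restriction operator is bounded, linear and onto, hence open. It therefore maps $\mathcal U$ onto an open and dense subset of $\mathcal G(B)$. This proves assertion 1.

**Step 4. Stability Under Numerics.** By Theorem 2.8 and the openness of $\mathrm{Diff}(\mathcal M)$, it suffices to show that $\Psi_m\to\hat\phi_T$ in $C^1$.

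By the implicit function theorem and compactness, the stages $K_i$ in (6) are $C^1$ functions of $(h,x)$ for small $h$, equal to $F(x)$ at $h=0$. Hence $V_h=\sum_ib_iK_i\to F$ in $C^1$ as $h\to0$. Put $F_h(x)=\int_0^1D\pi(x+shV_h(x))V_h(x)\,ds$. Since $D\pi(x)F(x)=F(x)$ on $\mathcal M$, we have

$$
\psi_h(x)=x+hF_h(x)\quad(x\in\mathcal M),\qquad F_h\to F\ \text{ in }C^1. \tag{7}
$$

Likewise $\hat\phi_h(x)=x+hG_h(x)$, where $G_h=\int_0^1F\circ\hat\phi_{sh}\,ds\to F$ in $C^1$.

Let $h=T/m$, $y_j=\psi_h^j(x)$ and $z_j=\hat\phi_{jh}(x)$ for $0\le j\le m$. Below, $c$ is a constant, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $x$ and $j$. The errors $e_j=|y_j-z_j|$ satisfy

$$
e_0=0,\qquad e_{j+1}\le(1+ch)e_j+h\cdot o(1), \tag{8}
$$

so $e_j\le Te^{cT}o(1)$. By uniform continuity of $DF$, it follows that $DF_h(y_j)-DG_h(z_j)=o(1)$. The derivatives $Y_j,Z_j:T_x\mathcal M\to\mathbb R^{n+1}$ of $y_j,z_j$ with respect to $x$ obey

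$$
Y_{j+1}=(I+hDF_h(y_j))Y_j,\qquad Z_{j+1}=(I+hDG_h(z_j))Z_j,
$$

and are bounded by $e^{cT}$. Hence $\|Y_j-Z_j\|$ also satisfies (8) and is $o(1)$. Taking $j=m$ gives the required convergence, and assertion 2 follows.

**Step 5. Robustness.** The map $\hat\phi_T$ is transversal by the definition of $\mathcal U$. By Step 4 and Lemma 2.5, so is $\Psi_m$ for large $m$. Both are robust by Theorem 2.8. □

*Remark 2* The numerical method enters only through (7). Assertions 2 and 3 therefore hold for every definition of the step on $\mathcal M$ which satisfies (7), for instance the geodesic Euler step $\exp_x(hF(x))$. Their proofs, and the proof that $\mathcal U$ is open and dense, apply to every manifold $\mathcal M$ as in Sect. 2.

## 4 Practical Implications

Let a learning flow (5) have an extension in $\mathcal U$. The ball $B$ is positively invariant under $\hat\phi$, so $\alpha_m(B)$ is positively invariant under $\Psi_m$. As $\alpha_m$ and $\alpha_m^{-1}$ tend to the identity, for large $m$ this set contains $B^n(0,r)$ and lies in a small neighborhood of $B$. By Step 4 the intermediate Runge–Kutta steps also stay near $B$, hence in the flat disc. The conjugacy thus describes the ordinary training algorithm in $\mathbb R^n$ for the extended potential, observed every $m$ steps.

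The limits of the result are those of the original theorem. Genericity refers to perturbations of the potential, rather than of the training data of a fixed network. The conjugacy concerns the $m$-fold iterate of the numerical step. Inverse shadowing is asserted for continuous methods, which excludes round-off.

## 5 Concluding Remarks

The gradient structure is needed only to show that transversal time-$T$ maps are dense among those under consideration. Lemmas 2.6 and 2.7 and Theorem 2.8 make no reference to fixed points or invariant manifolds. They use only the injectivity of $L^*$ along orbits. Since this condition is open, the numerical map inherits it directly, and robustness need not be transported through the conjugacy.

The conclusions of Theorem 3.1 then come from a single correction map $S$. Shadowing is its existence, conjugacy is its restriction to true orbits, and inverse shadowing follows from its continuity.
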